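# Asymptotic normality of the distributed stochastic gradient tracking method via a running maximum and summation by parts

Claude

*Autonomous unpublished manuscript*

**Abstract**

Confidence regions for the solution of a distributed stochastic optimization problem rest on a central limit theorem for each agent's averaged iterates. Zhao and Liu established such a theorem for the distributed stochastic gradient tracking method, allowing gradient noise with unbounded variance. We give a short proof of their theorem. We first bound every error by the largest mean-square norm of the stochastic gradients used so far, and show that this running maximum is bounded. We then use summation by parts to reduce the theorem to the central limit theorem for independent, identically distributed vectors. Second moments suffice, and the initial stepsize is unrestricted. Finally, we recover the convergence rates of the plug-in and batch-means covariance estimators from the same estimates.

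*Key words:* asymptotic normality, confidence regions, distributed stochastic optimization, Polyak-Ruppert averaging, stochastic gradient tracking method

## 1 Introduction

We consider $n$ agents on an undirected network who jointly solve the distributed stochastic optimization (DSO) problem

$$\min_{x\in\mathbb R^d}\ f(x)=\sum_{j=1}^n f_j(x),\qquad f_j(x):=\mathbb E[g_j(x;\zeta_j)].\tag{1}$$

Agent $j$ can sample the gradient of its own loss $g_j$ and communicate with its neighbors. The goal is to estimate the minimizer $x^*$ and to quantify the error of the estimate.

For a single agent, the asymptotic normality of averaged stochastic approximation is due to Ruppert [11] and Polyak and Juditsky [9], and estimators of the limiting covariance matrix are given in [4]. For networks, [2] proves central limit theorems and [3] gives Gaussian approximations for methods driven by local stochastic gradients. The distributed stochastic gradient tracking (DSGT) method of Pu and Nedić [10] is driven instead by a tracker, which depends on all past stochastic gradients.

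Zhao and Liu [13, Theorem 4] prove the asymptotic normality of Polyak-Ruppert averaged DSGT without a uniform bound on the noise variance. To obtain stability, they split the tracker into a noiseless part and accumulated noise, derive three coupled moment recursions, and apply an extension of [2, Lemma 3] to two nonlinear inequalities with memory. To obtain the limit law, they use the Robbins–Siegmund theorem, a martingale central limit theorem and the averaging theorem [6, Proposition 2]. Their related work [12] treats directed networks with a similar stability lemma, assuming uniformly bounded noise moments. These are the closest proofs known to us.

This paper makes three contributions.

1. We prove stability, agreement and the convergence rate of DSGT in one argument (Theorem 2). Measuring the errors against a running maximum uncouples their recursions, so that a one-line induction solves each in turn.
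2. We prove [13, Theorem 4] under weaker hypotheses and with a bound on the remainder (Theorem 3). The only limit theorems for random vectors that we invoke are the i.i.d. central limit theorem and Slutsky's theorem.
3. We derive the rates of both covariance estimators [13, Theorems 5–7] from the same estimates. This part is not needed for the main theorem.

Several ingredients come from earlier work. Closing a cycle of inequalities between running maxima is the small-gain idea, which Nedić, Olshevsky and Shi [8] used for deterministic gradient tracking. Subtracting the current gradient from the tracker is a known substitution; see [1, Section 2.3] for constant stepsizes and bounded variance. Lemma 1 is a comparison lemma in the style of Chung [5]. The summation by parts, together with the expansion around the stochastic gradient at $x^*$, follows the single-agent analysis of Moulines and Bach [7]. Our contribution is to combine them so that the machinery listed above becomes unnecessary.

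Section 2 states the algorithm and the assumptions. Section 3 proves the main theorem, and Section 4 treats the covariance estimators.

## 2 Notation and preliminary conditions

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|X\|_q:=(\mathbb E\|X\|^q)^{1/q}$. The letter $C$ denotes a finite deterministic constant that may change from line to line. It may depend on the problem, the network, the stepsize parameters and the initial point, but never on an iteration or batch index. We write $u_k=\mathcal O(v_k)$ if $u_k\le Cv_k$, and $u_k\asymp v_k$ if also $v_k\le Cu_k$.

The set of agents is $\mathcal V=\{1,\dots,n\}$, the weight matrix is $\mathbf A=[a_{ij}]$, and the stepsize is

$$\alpha_k=a/(k+b)^\alpha,\qquad a,b>0,\quad \alpha\in(1/2,1).$$

As in [13], the sample vectors $(\zeta_{1,k},\dots,\zeta_{n,k})$, $k\ge0$, are independent copies of $(\zeta_1,\dots,\zeta_n)$. Samples of different agents at the same iteration may be dependent. Let $\mathcal F_k$ be generated by the samples with index less than $k$, and abbreviate

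$$\nabla g_{j,k}:=\nabla g_j(x_{j,k};\zeta_{j,k}),\qquad \nabla g^*_{j,k}:=\nabla g_j(x^*;\zeta_{j,k}).$$

**Algorithm 1 (DSGT [10]).** Each agent $i\in\mathcal V$ starts from $x_{i,0}\in\mathbb R^d$ and $y_{i,0}=\nabla g_{i,0}$. For $k\ge0$ it computes

$$x_{i,k+1}=\sum_{j=1}^n a_{ij}x_{j,k}-\alpha_ky_{i,k},\qquad y_{i,k+1}=\sum_{j=1}^n a_{ij}y_{j,k}+\nabla g_{i,k+1}-\nabla g_{i,k}.$$

The following assumptions are those of [13].

**Assumption 1 (Objective function).** The function $f$ is $\mu$-strongly convex with $\mu>0$, the matrix $\mathbf H:=\nabla^2f(x^*)$ is positive definite, and for some $c>0$,

$$\|\nabla f(x)-\mathbf H(x-x^*)\|\le c\|x-x^*\|^2\qquad\text{for all }x\in\mathbb R^d.\tag{2}$$

**Assumption 2 (Stochastic gradient).** There is $p\ge2$ such that, for every $i\in\mathcal V$,

$$\|\nabla g_i(x;\zeta_i)-\nabla g_i(x';\zeta_i)\|\le L_i(\zeta_i)\|x-x'\|\qquad\text{for all }x,x'\in\mathbb R^d,$$

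with $\|L_i(\zeta_i)\|_p<\infty$ and $\|\nabla g_i(x^*;\zeta_i)\|_p<\infty$.

**Assumption 3 (Weight matrix and network).** The matrix $\mathbf A$ is nonnegative and doubly stochastic, and some $a_{ii}$ is positive. The graph with edges $\{(j,i):a_{ij}>0\}$ is undirected and connected.

**Remark 1.** Put $L:=\max_i\|L_i(\zeta_i)\|_p$. By Assumption 2 and dominated convergence, $\nabla f_i(x)=\mathbb E\nabla g_i(x;\zeta_i)$, and $\nabla f_i$ is $L$-Lipschitz. Since $x_{j,k}$ is $\mathcal F_k$-measurable, it is independent of $\zeta_{j,k}$. Hence

$$\|\nabla g_{j,k}-\nabla g^*_{j,k}\|_q\le L\|x_{j,k}-x^*\|_q,\qquad 2\le q\le p.\tag{3}$$

Assumption 3 gives the standard facts $\|\mathbf A\|\le1$ and $\rho:=\|\mathbf A-\frac1n\mathbf 1\mathbf 1^\intercal\|<1$. Indeed, Jensen's inequality gives $\|\mathbf Av\|\le\|v\|$, and equality forces $v$ to be constant on each set $\{j:a_{ij}>0\}$. In that case $v$ takes equal values at the ends of every walk of even length. A connected graph with a loop has such a walk between any two nodes, so $v$ is constant. Compactness of the unit sphere of $\mathbf 1^\perp$ now gives $\rho<1$.

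Let $x_k,y_k,\nabla G_k\in\mathbb R^{nd}$ stack the vectors $x_{j,k},y_{j,k},\nabla g_{j,k}$, and let $\bar x_k,\bar y_k$ be the averages over the agents. Set

$$\Delta_k:=\bar x_k-x^*,\qquad z_k:=y_k-\nabla G_k,\qquad \tilde{\mathbf A}:=\mathbf A\otimes\mathbf I_d,\qquad \Pi:=\big(\mathbf I_n-\tfrac1n\mathbf 1\mathbf 1^\intercal\big)\otimes\mathbf I_d.$$

Thus $\Pi x_k=x_k-\mathbf 1\otimes\bar x_k$ is the agreement error. The orthogonal projection $\Pi$ commutes with $\tilde{\mathbf A}$, and $\|\tilde{\mathbf A}\Pi v\|\le\rho\|\Pi v\|$. Algorithm 1 reads

$$x_{k+1}=\tilde{\mathbf A}x_k-\alpha_k(z_k+\nabla G_k),\qquad z_{k+1}=\tilde{\mathbf A}z_k+(\tilde{\mathbf A}-\mathbf I)\nabla G_k,\qquad z_0=0.\tag{4}$$

By (3), (4) and induction, these vectors have finite $p$-th moments for each $k$. Double stochasticity shows that the blocks of $z_k$ sum to zero, that is, $\Pi z_k=z_k$. Therefore

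$$\Delta_{k+1}=\Delta_k-\alpha_k\bar y_k,\qquad n\bar y_k=\sum_{j=1}^n\nabla g_{j,k}.\tag{5}$$

Finally, the conditional mean $h_k:=\mathbb E[n\bar y_k\mid\mathcal F_k]=\sum_j\nabla f_j(x_{j,k})$ satisfies

$$\|h_k-\nabla f(\bar x_k)\|\le\sqrt n\,L\|\Pi x_k\|.\tag{6}$$

## 3 The asymptotic normality of DSGT

We first obtain the convergence rate and then the limit law. The rate needs one elementary lemma.

**Lemma 1.** *Let $u_k\ge0$ and $v_k>0$. Suppose that for all $k\ge k_0$ we have $0<\lambda_k\le1$,*

$$u_{k+1}\le(1-\lambda_k)u_k+C\lambda_kv_k\qquad\text{and}\qquad v_{k+1}\ge(1-\lambda_k/2)v_k.$$

*Then $u_k=\mathcal O(v_k)$.*

*Proof.* Choose $K\ge2C$ such that $u_k\le Kv_k$ for $k\le k_0$. If $k\ge k_0$ and $u_k\le Kv_k$, then $u_{k+1}\le K(1-\lambda_k/2)v_k\le Kv_{k+1}$. □

The lemma only limits how fast $v_k$ decreases. We may therefore include in $v_k$ any positive nondecreasing factor, even one not yet known to be bounded.

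**Theorem 2 (Convergence rate of DSGT).** *Under Assumptions 1, 2 (with $p=2$) and 3,*

$$\|\Pi x_k\|_2=\mathcal O(\alpha_k),\qquad \|\Delta_k\|_2=\mathcal O(\sqrt{\alpha_k}).$$

*In particular, $\|x_{i,k}-x^*\|_2=\mathcal O(\sqrt{\alpha_k})$ for every $i\in\mathcal V$.*

*Proof.* Define the finite, deterministic, nondecreasing sequence

$$B_k:=1+\max_{t\le k}\|\nabla G_t\|_2.$$

We apply Lemma 1 with $v_k$ equal to $B_k$, $\alpha_kB_k$ or $\alpha_kB_k^2$, and with $\lambda_k$ equal to $1-\rho$ or $\mu\alpha_k/n$. In each case the conditions on $\lambda_k$ and $v_k$ hold for large $k$, because $\alpha_k\to0$ and $1-\alpha_{k+1}/\alpha_k=\mathcal O(1/k)=o(\alpha_k)$.

**Step 1: The agreement error.** The second recursion in (4) gives

$$\|z_{k+1}\|_2\le\rho\|z_k\|_2+2B_k,$$

so $\|z_k\|_2=\mathcal O(B_k)$ by Lemma 1. The first recursion then gives

$$\|\Pi x_{k+1}\|_2\le\rho\|\Pi x_k\|_2+C\alpha_kB_k,$$

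so $\|\Pi x_k\|_2=\mathcal O(\alpha_kB_k)$ by Lemma 1.

**Step 2: The error of the average.** Put $\delta_k:=\|\Delta_k\|_2$. Strong convexity and (6) give

$$\langle\Delta_k,h_k\rangle\ge\mu\|\Delta_k\|^2-C\|\Delta_k\|\,\|\Pi x_k\|.\tag{7}$$

We square (5) and condition on $\mathcal F_k$ in the cross term. Using (7), the Cauchy–Schwarz inequality and Step 1, we get

$$\begin{aligned}
\delta_{k+1}^2&=\delta_k^2-\frac{2\alpha_k}{n}\mathbb E\langle\Delta_k,h_k\rangle+\alpha_k^2\|\bar y_k\|_2^2\\
&\le\Big(1-\frac{2\mu\alpha_k}{n}\Big)\delta_k^2+C\alpha_k^2B_k\delta_k+\alpha_k^2B_k^2\\
&\le\Big(1-\frac{\mu\alpha_k}{n}\Big)\delta_k^2+C\alpha_k^2B_k^2.
\end{aligned}$$

The last line uses Young's inequality and $\alpha_k\le\alpha_0$. By Lemma 1, $\delta_k^2=\mathcal O(\alpha_kB_k^2)$.

**Step 3: The running maximum is bounded.** Steps 1 and 2 give $\|x_{j,t}-x^*\|_2\le C\sqrt{\alpha_t}B_t$. By (3), there is thus a constant $C_0$ such that

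$$1+\|\nabla G_t\|_2\le C_0+C_0\sqrt{\alpha_t}\,B_t\qquad\text{for all }t\ge0.$$

Fix $k_1$ with $C_0\sqrt{\alpha_{k_1}}\le1/2$. Taking the maximum separately over $t\le k_1$ and $k_1<t\le k$ gives

$$B_k\le B_{k_1}+C_0+\tfrac12B_k.$$

Hence $\sup_kB_k<\infty$, and Steps 1 and 2 give the asserted bounds. □

We now show that the sum of an agent's errors is, up to a small remainder, a fixed linear image of the sum of the i.i.d. vectors

$$\xi_t:=\sum_{j=1}^n\nabla g_j(x^*;\zeta_{j,t}).$$

They have mean $\nabla f(x^*)=0$ and covariance matrix $\mathbf S:=\mathrm{Cov}\big(\sum_j\nabla g_j(x^*;\zeta_j)\big)$.

**Theorem 3 (Asymptotic normality of DSGT).** *Under Assumptions 1, 2 (with $p=2$) and 3, every $i\in\mathcal V$ satisfies*

$$\mathbb E\Big\|\sum_{t=0}^{k-1}(x_{i,t}-x^*)+\mathbf H^{-1}\sum_{t=0}^{k-1}\xi_t\Big\|=\mathcal O\big(k^{\alpha/2}+k^{1-\alpha}\big),\tag{8}$$

*and consequently*

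$$\frac1{\sqrt k}\sum_{t=0}^{k-1}(x_{i,t}-x^*)\xrightarrow{d}N\big(\mathbf 0,\mathbf H^{-1}\mathbf S\mathbf H^{-1}\big).\tag{9}$$

*Proof.* Put $\eta_t:=n\bar y_t-\xi_t-h_t$ and $r_t:=h_t-\mathbf H(x_{i,t}-x^*)$. Then

$$\mathbf H(x_{i,t}-x^*)+\xi_t=n\bar y_t-\eta_t-r_t.\tag{10}$$

We bound the sum of each term on the right over a range $s\le t<k$. Only $s=0$ is needed here; general $s\ge0$ is used in Section 4.2.

*The terms $\bar y_t$.* By (5), $\bar y_t=(\Delta_t-\Delta_{t+1})/\alpha_t$. Summation by parts gives

$$\sum_{t=s}^{k-1}\bar y_t=\frac{\Delta_s}{\alpha_s}-\frac{\Delta_k}{\alpha_k}+\sum_{t=s+1}^{k}\Big(\frac1{\alpha_t}-\frac1{\alpha_{t-1}}\Big)\Delta_t.$$

Since $1/\alpha_t-1/\alpha_{t-1}=\mathcal O(t^{\alpha-1})$, Theorem 2 yields

$$\Big\|\sum_{t=s}^{k-1}\bar y_t\Big\|_2\le Ck^{\alpha/2}+C\sum_{t=1}^kt^{\alpha/2-1}\le Ck^{\alpha/2}.\tag{11}$$

*The terms $\eta_t$.* The vector $\eta_t$ is $\mathcal F_{t+1}$-measurable and equals $n\bar y_t-\xi_t=\sum_j(\nabla g_{j,t}-\nabla g^*_{j,t})$ minus its conditional mean given $\mathcal F_t$. The $\eta_t$ are therefore orthogonal in $L^2$. By (3) and Theorem 2,

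$$\Big\|\sum_{t=s}^{k-1}\eta_t\Big\|_2^2\le\sum_{t=s}^{k-1}\|n\bar y_t-\xi_t\|_2^2\le C\sum_{t=s}^{k-1}\alpha_t.\tag{12}$$

*The terms $r_t$.* Write

$$r_t=\big(h_t-\nabla f(\bar x_t)\big)+\big(\nabla f(\bar x_t)-\mathbf H\Delta_t\big)+\mathbf H(\bar x_t-x_{i,t}).$$

By (6) and (2),

$$\|r_t\|\le C\big(\|\Pi x_t\|+\|\Delta_t\|^2\big),\tag{13}$$

so $\mathbb E\|r_t\|\le C\alpha_t$ by Theorem 2.

Now sum (10) over $0\le t<k$ and multiply by $\mathbf H^{-1}$. Since $\sum_{t<k}\alpha_t=\mathcal O(k^{1-\alpha})$, the three bounds give (8). The right side of (8) is $o(\sqrt k)$ because $1/2<\alpha<1$. The central limit theorem for centered i.i.d. vectors with finite covariance gives $k^{-1/2}\sum_{t<k}\xi_t\xrightarrow{d}N(\mathbf 0,\mathbf S)$, and Slutsky's theorem gives (9). □

Statement (9) is the conclusion of [13, Theorem 4]. That theorem requires $p>2$ and an upper bound on $\alpha_0$, and neither is used here. Since the leading term in (8) does not depend on $i$, the agents' normalized errors converge jointly to the same Gaussian vector. Statement (9) also holds for any random $x_0$ independent of the samples: condition on $x_0$ and apply dominated convergence to the characteristic functions.

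## 4 Online estimation of the asymptotic covariance matrix

A confidence region also requires an estimate of $\Sigma:=\mathbf H^{-1}\mathbf S\mathbf H^{-1}$. Zhao and Liu [13] adapt the two estimators of [4] to DSGT. We obtain their rates by comparing each estimator with the corresponding statistic of the samples at $x^*$.

### 4.1 Plug-in method

This method uses the following additional conditions from [13].

**Assumption 4.** We have $\mathbf S=\sum_j\mathrm{Cov}(\nabla g_j(x^*;\zeta_j))$. Each $g_j$ is twice differentiable in $x$, with $\mathbb E\|\nabla^2g_j(x^*;\zeta_j)\|^2<\infty$ and

$$\mathbb E\|\nabla^2g_j(x;\zeta_j)-\nabla^2g_j(x^*;\zeta_j)\|\le C\|x-x^*\|\qquad\text{for all }x\in\mathbb R^d.$$

The estimators $\mathbf H_{i,k}$ and $\mathbf S_{i,k}$ both follow the recursion

$$\mathbf Z_{i,0}=0,\qquad \mathbf Z_{i,k}=\frac{k-1}k\sum_{j=1}^na_{ij}\mathbf Z_{j,k-1}+\frac nk\mathbf Q_{i,k}.\tag{14}$$

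For $\mathbf H_{i,k}$, take $\mathbf Q_{j,t}=\nabla^2g_j(x_{j,t};\zeta_{j,t})$. For $\mathbf S_{i,k}$, take $\mathbf Q_{j,t}$ to be the symmetric part of $\nabla g_{j,t}(\nabla g_{j,t}-\nabla g_{j,t-1})^\intercal$.

**Theorem 4 (Convergence rate of the plug-in method).** *Under Assumptions 1, 2 (with $p=4$), 3 and 4, every $i\in\mathcal V$ satisfies*

$$\mathbb E\|\mathbf H_{i,k}-\mathbf H\|+\mathbb E\|\mathbf S_{i,k}-\mathbf S\|=\mathcal O(k^{-\alpha/2}).$$

*Moreover, $k^{\alpha/2}\|\mathbf H_{i,k}^{-1}\mathbf S_{i,k}\mathbf H_{i,k}^{-1}-\Sigma\|$ is bounded in probability, where the inverse of a singular matrix is read as zero.*

*Proof.* Let $\mathbf Q^*_{j,t}$ be $\mathbf Q_{j,t}$ with all iterates replaced by $x^*$. Theorem 2 gives $\mathbb E\|\mathbf Q_{j,t}-\mathbf Q^*_{j,t}\|\le Ct^{-\alpha/2}$. For $\mathbf H_{i,k}$ this uses Assumption 4, and for $\mathbf S_{i,k}$ it uses (3) and the Cauchy–Schwarz inequality. In particular, $\mathbb E\|\mathbf Q_{j,t}\|\le C$.

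Unrolling (14) gives $\mathbf Z_{i,k}=\frac1k\sum_{t=1}^k\sum_jn[\mathbf A^{k-t}]_{ij}\mathbf Q_{j,t}$. Since $|n[\mathbf A^{k-t}]_{ij}-1|\le n\rho^{k-t}$,

$$\mathbb E\Big\|\mathbf Z_{i,k}-\frac1k\sum_{t=1}^k\sum_{j=1}^n\mathbf Q^*_{j,t}\Big\|\le\frac Ck\sum_{t=1}^k\big(\rho^{k-t}+t^{-\alpha/2}\big)\le Ck^{-\alpha/2}.$$

The matrices $\sum_j\mathbf Q^*_{j,t}$ are identically distributed and square integrable, with mean $\mathbf H$ or $\mathbf S$ respectively. They are independent when their indices differ by at least two. Their average is therefore within $\mathcal O(k^{-1/2})$ of its mean in $L^2$, which proves the first claim.

The second claim follows from Markov's inequality, because $(\mathbf X,\mathbf Y)\mapsto\mathbf X^{-1}\mathbf Y\mathbf X^{-1}$ is Lipschitz near $(\mathbf H,\mathbf S)$. □

### 4.2 Batch-means method

This method needs the fourth-moment version of Theorem 2.

**Lemma 5.** *Under Assumptions 1, 2 (with $p=4$) and 3, we have $\|\Pi x_k\|_4=\mathcal O(\alpha_k)$ and $\|\Delta_k\|_4=\mathcal O(\sqrt{\alpha_k})$.*

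*Proof.* Define $B_k$ and $\delta_k$ as in Theorem 2, using $\|\cdot\|_4$. Steps 1 and 3 are unchanged. In Step 2, apply

$$\|u+w\|^4\le\|u\|^4+4\|u\|^2\langle u,w\rangle+8\|u\|^2\|w\|^2+3\|w\|^4$$

with $u=\Delta_k$ and $w=-\alpha_k\bar y_k$. By (7) and the inequalities of Hölder and Young,

$$\begin{aligned}
\delta_{k+1}^4&\le\Big(1-\frac{4\mu\alpha_k}n\Big)\delta_k^4+C\alpha_k^2B_k\delta_k^3+8\alpha_k^2B_k^2\delta_k^2+3\alpha_k^4B_k^4\\
&\le\Big(1-\frac{\mu\alpha_k}n\Big)\delta_k^4+C\alpha_k^3B_k^4.
\end{aligned}$$

Lemma 1 with $v_k=\alpha_k^2B_k^4$ gives $\delta_k=\mathcal O(\sqrt{\alpha_k}B_k)$, as Step 3 requires. □

Let $M\ge1$ and $0=s_0<s_1<\dots<s_{M+1}=k$. Batch $l$ is $I_l=\{s_l,\dots,s_{l+1}-1\}$ and has size $m_l$. As in [13], the batches satisfy $\sum_{t\in I_l}\alpha_t\asymp N:=k^{1-\alpha}/(M+1)$ for $0\le l\le M$.

Fix an agent $i$. Let $\hat X_l$ be the mean of $x_{i,t}$ over $I_l$, and let $\hat X$ be its mean over $I_1\cup\dots\cup I_M$. The estimator is

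$$\hat\Sigma:=\frac1M\sum_{l=1}^Mm_l(\hat X_l-\hat X)(\hat X_l-\hat X)^\intercal.$$

**Theorem 6 (Convergence rate of the batch-means method).** *Under Assumptions 1, 2 (with $p=4$) and 3,*

$$\mathbb E\|\hat\Sigma-\Sigma\|=\mathcal O\big(N^{-1/2}+M^{-1/2}\big).$$

*Proof.* For $l\ge1$ we have $s_l^{1-\alpha}\asymp\sum_{t<s_l}\alpha_t\asymp lN$. Hence $N\ge1/C$, and for $1\le l\le M$ we have $s_{l+1}\asymp s_l$ and $m_l\asymp Ns_l^\alpha$.

Let $\mathbf U$ and $\mathbf V$ be the $d\times M$ matrices with columns

$$U_l=\frac1{\sqrt{Mm_l}}\sum_{t\in I_l}(x_{i,t}-x^*),\qquad V_l=-\frac1{\sqrt{Mm_l}}\sum_{t\in I_l}\mathbf H^{-1}\xi_t.$$

By (13) and Lemma 5, $\|r_t\|_2\le C\alpha_t$. Sum (10) over $I_l$ and use (11) and (12). With $\kappa:=\alpha/(1-\alpha)>1$, this gives

$$\mathbb E\|\mathbf U-\mathbf V\|_F^2\le\frac CM\sum_{l=1}^M\frac{s_l^\alpha+N+N^2}{Ns_l^\alpha}\le\frac CM\sum_{l=1}^M\Big(\frac1N+\frac N{(lN)^\kappa}\Big)\le C\Big(\frac1N+\frac1M\Big).\tag{15}$$

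Let $w$ be the unit vector proportional to $(\sqrt{m_1},\dots,\sqrt{m_M})^\intercal$, and put $\mathbf P:=\mathbf I_M-ww^\intercal$. Then $\hat\Sigma=\mathbf U\mathbf P\mathbf U^\intercal$. We have $\|\mathbf P\|\le1$ and $\mathbb E\|\mathbf V\|_F^2=\operatorname{tr}\Sigma$, and the right side of (15) is bounded. The Cauchy–Schwarz inequality therefore gives

$$\mathbb E\|\hat\Sigma-\mathbf V\mathbf P\mathbf V^\intercal\|\le C\big(N^{-1/2}+M^{-1/2}\big).$$

It remains to compare $\mathbf V\mathbf P\mathbf V^\intercal=\sum_lV_lV_l^\intercal-(\mathbf Vw)(\mathbf Vw)^\intercal$ with $\Sigma$. The $V_l$ are independent and centered, with covariance $\Sigma/M$. Expanding the fourth moment of a centered i.i.d. sum gives $\mathbb E\|V_l\|^4\le C/M^2$. Thus

$$\mathbb E\Big\|\sum_{l=1}^MV_lV_l^\intercal-\Sigma\Big\|_F^2\le\sum_{l=1}^M\mathbb E\|V_l\|^4\le\frac CM,\qquad \mathbb E\|\mathbf Vw\|^2=\frac{\operatorname{tr}\Sigma}M.$$

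The triangle inequality gives the claim. □

Theorems 4 and 6 imply [13, Theorems 5–7]. Suppose that $\mathbf S$ is nonsingular, and let $\hat\Sigma_k$ be either estimator, with $M,N\to\infty$ in the batch-means case. Put $\hat x_k:=\frac1k\sum_{t<k}x_{i,t}$, and let $\chi^2_\beta(d)$ be the upper $\beta$-quantile of the $\chi^2$ law with $d$ degrees of freedom. By Theorem 3 and Slutsky's theorem, the region

$$\big\{x:\ k(x-\hat x_k)^\intercal\hat\Sigma_k^{-1}(x-\hat x_k)\le\chi^2_\beta(d)\big\}$$

contains $x^*$ with probability tending to $1-\beta$.
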